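# Learning a Prior over $k$ Strings from One Trace per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study population recovery from the deletion channel. Each task draws an $n$-bit string from an unknown prior on at most $k$ strings, and the learner sees one random subsequence of it. The best known upper bound on the number of tasks is $\exp(\tilde O(n^{1/3})k^2)$, and the known lower bound is $n^{\Omega(k)}$. For every fixed deletion rate, we give an algorithm whose sample size and running time are $\exp(k^{1+o(1)}\log^{O(1)}n)$ at constant accuracy. It needs no assumption on the strings or their weights. We also extend the lower bound to $\exp(\Omega(k\log(n/k)))$ for all $k\le n/2$. Thus the complexity is quasipolynomial exactly when $k$ is polylogarithmic, and it is $\exp(n^{\beta+o(1)})$ when $k=n^\beta$ for any $\beta\in(0,1)$.

## 1 Introduction

In *population recovery* (Dvir et al., 2012), a learner estimates a distribution over strings from corrupted draws. We consider the version of Ban et al. (2019), where each symbol is deleted independently and the survivors are concatenated into a *trace*. The case of one string is trace reconstruction.

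As an example, take a pool of $k$ variants of a DNA sequence, where each molecule is read once and the reader drops symbols. One would like to sort the reads by variant and then reconstruct each variant. However, similar variants produce almost identically distributed reads, so the reads cannot be sorted. The variants have to be learned jointly.

One string can now be reconstructed in quasipolynomial time (OpenAI, 2026). For $k\ge2$, the best bounds that we know are $\exp(\tilde O(n^{1/3})k^2)$ samples, or $\exp(\tilde O(n^{1/3})k^3)$ samples and time (Narayanan, 2021). They are not subexponential for $k\ge n^{1/3}$, and they are far from the $n^{\Omega(k)}$ lower bound of Ban et al. (2019).

We close this gap up to a factor of $k^{o(1)}\log^{O(1)}n$ in the exponent. First, we construct statistics that separate any two strings, and whose $2k$-fold products are controlled by single traces (Section 3). Second, we turn them into an algorithm with sample size
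$$\exp\big(k\,2^{O(\sqrt{\log k})}\log^{O(1)}n\big)\,\epsilon^{-2}$$
and running time polynomial in that size (Section 4). Third, we prove the lower bound (Section 4.2). Finally, we work out the main regimes (Section 5).

The main difficulty is the dependence on $k$. One trace can be thinned into $2k$ conditionally independent traces, but each keeps only an $O(1/k)$ fraction of the symbols. We avoid this loss by restricting the complex frequencies of our statistics to a region that is stable under the addition of many terms.

## 2 Problem Setup

Fix $n\ge10$ and a known retention probability $p\in(0,1)$, and let $q=1-p$. The unknown prior $P_*$ on $\{-1,1\}^n$ is *$k$-sparse*, meaning that its support has at most $k$ strings. Each of $N$ independent tasks draws $x\sim P_*$, keeps each symbol with probability $p$, and reveals the trace $Y$. The learner must output $\hat P$ with $\mathrm{TV}(\hat P,P_*)\le\epsilon$ with probability at least $1-\delta$.

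We view functions of the string as complex multilinear polynomials in $X_1,\dots,X_n$. Let $\|g\|_{\rm c}$ be the sum of the absolute values of the coefficients of $g$. This norm is submultiplicative.

**Parameters.** With an absolute integer $C_3$ fixed in Appendix B, let
$$\kappa=\lceil\sqrt{\log_2(4k)}\rceil,\quad K=2^{\kappa+9},\quad J=2(\kappa+1+\lceil\log_2\log_2n\rceil),\quad M=2k4^J,$$
$$m_*=(\lceil\ln n\rceil+C_3)(2C_3)^J,\quad H=10km_*,\quad\theta=\frac p{1+2K},\quad B=(n/p)^{3H}.$$
Both $K$ and $m_*$ are at most $2^{O(\sqrt{\log k})}\log^{O(1)}n$, and $M\le H$.

**Trace moments.** For $1\le r\le H$, indices $1\le t_1<\dots<t_r\le n$, and $w\in\{0,1\}^r$, define
$$\mu_{t,w}(x)=\mathbb E\Big[\mathbf 1\{t_r\le|Y|\}\prod_lY_{t_l}^{w_l}\ \Big|\ x\Big].$$
Conditioning on where these symbols came from shows that $\mu_{t,w}$ is an explicit polynomial of degree at most $r$, with $\|\mu_{t,w}\|_{\rm c}\le1$. Let $\mu$ be the vector of these at most $(2n+1)^H$ polynomials, and write $\mu(P)=\sum_xP(x)\mu(x)$.

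## 3 Test Statistics

A *signal* $F$ assigns a polynomial $F(j)$ to each $j\in\mathbb Z$. The basic signal is $X(j)=X_j$ for $1\le j\le n$, and $X(j)=0$ otherwise. The *filter* with label $z$, where $|z|<1$, is
$$(T_zF)(j)=(1-|z|)\sum_{t\ge0}z^tF(j+t).$$
A *tree* is a formula built from $X$ by filters and pointwise products. Its *leaves* are the occurrences of $X$. For any tree, $\|F(j)\|_{\rm c}\le1$, and the degree of $F(j)$ is at most the number of leaves.

A label $z=e^{-a+ib}$ with $a>0$ is *admissible* if
$$|b|\le Ka\qquad\text{or}\qquad Mb^2\le Ka.\tag{1}$$
A *test* is a polynomial $F(0)$, where $F$ is a tree with admissible labels, at most $4^J$ leaves, and at most $5m_*$ filters. The conjugate of a test is a test.

### 3.1 Products of Tests to Trace Moments Reduction

**Lemma 1.** *Let $L$ be a linear functional on polynomials of degree at most $H$, with $L(1)=0$ and $|L(g)|\le2\|g\|_{\rm c}$. Let $Q$ be a product of at most $2k$ factors of the form $g-g(x)$, each with its own test $g$ and string $x$. Then*
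$$|L(Q)|\le B\,\|L(\mu)\|_\infty^\theta.$$

We prove this in Appendix A. The important feature is that $1/\theta=k^{o(1)}$ for fixed $p$, although $Q$ has up to $2k$ factors. This is because the first condition in (1) defines a cone, so multiplying labels preserves it.

### 3.2 Separation Analysis

We show that tests separate strings, in a form that also covers a convex relaxation. For a prefix $u$, let $g^u$ be $g$ with its first variables set to $u$. A *pseudo-expectation of level $D$ with prefix $u$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$, real on real polynomials, such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}g=\tilde{\mathbb E}g^u,\qquad\tilde{\mathbb E}|g|^2\ge0\ \text{ when }\deg g\le D.$$
Any distribution on strings with prefix $u$ gives one. In degree at most $D$, the quantity $\|g\|=(\tilde{\mathbb E}|g|^2)^{1/2}$ is a seminorm, and $|\tilde{\mathbb E}g|\le\|g\|\le\|g\|_{\rm c}$.

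**Proposition 2.** *Let $\tilde{\mathbb E}$ have prefix $u$ and level at least $4^J$. For any string $x$ that does not begin with $u$, there is a test $g$ with $\|g-g(x)\|\ge e^{-7m_*}$.*

Appendix B proves this by carrying the first disagreement of $x$ and $u$ through $J$ scales. The first condition in (1) lets the scale grow by a factor $K$ per step. Beyond scale $M$, the second lets it grow doubly exponentially. Our $K$ balances the number of steps against the loss in Lemma 1.

**Theorem 3 (Robust identifiability).** *Let $\Delta=B^{-2/\theta}$. All $k$-sparse priors $P$ and $P'$ satisfy*
$$\|\mu(P)-\mu(P')\|_\infty\ge\Delta\|P-P'\|_1.$$

*Proof.* Assume $P\ne P'$. Let $f=(P-P')/\|P-P'\|_1$ and $L(g)=\sum_xf(x)g(x)$. Choose $y$ with $|f(y)|\ge1/(2k)$. For every other $x$ in the support of $f$, apply Proposition 2 to evaluation at $y$ and obtain a test $g_x$. The product $Q=\prod_x(g_x-g_x(x))$ vanishes at all these $x$, so $|L(Q)|\ge e^{-14km_*}/(2k)\ge1/B$. Lemma 1 gives $\|L(\mu)\|_\infty\ge\Delta$. ∎

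## 4 Learning Algorithm

The algorithm repeatedly finds a heavy string and removes part of its mass. It grows candidates one symbol at a time and checks them with a semidefinite program. Tests appear only in the analysis.

Let $\alpha$ be $\Delta/(4k^2)$ and then let $\eta$ be $\alpha^{1/\theta}\Delta/5$, each rounded down to a power of two. For a prefix $u$ and a vector $\bar\mu$, define
$$\mathrm{val}(u;\bar\mu)=\min\big\|\alpha\tilde{\mathbb E}_1\mu+(1-\alpha)\tilde{\mathbb E}_2\mu-\bar\mu\big\|_\infty.\tag{2}$$
The minimum is over pseudo-expectations of level $H$, where $\tilde{\mathbb E}_1$ has prefix $u$ and $\tilde{\mathbb E}_2$ has the empty prefix.

> **Algorithm 1.**
>
> **Input:** the empirical trace moments $\hat\mu$ of $N$ tasks.
>
> **Initialize:** the measure $A\gets0$ and the remaining mass $v\gets1$.
>
> While $v>\epsilon$:
> 1. Set $\bar\mu\gets(\hat\mu-\mu(A))/v$. Let $\mathcal U$ contain only the empty prefix.
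> 2. Repeat $n$ times: replace $\mathcal U$ by those one-symbol extensions of its members whose value (2), computed to accuracy $\eta$, is at most $2\eta$.
> 3. Find a distribution $\tilde P$ on $\mathcal U$ that minimizes $\|\mu(\tilde P)-\bar\mu\|_\infty$. Let $x$ be its heaviest string.
> 4. Add mass $v/(2k)$ to $A$ at $x$, and set $v\gets v-v/(2k)$.
>
> **Return** $A$, with the remaining mass $v$ added at the last $x$.

### 4.1 Sample Complexity Analysis

**Theorem 4 (Upper bound).** *There is an absolute constant $C$ such that the following holds for all $\epsilon,\delta\in(0,1)$. Let*
$$\Lambda=Cp^{-2}\,k\,2^{C\sqrt{\log k}}\log^C(n/p),\qquad N=\lceil e^\Lambda\epsilon^{-2}\ln(2/\delta)\rceil.$$
*For every $k$-sparse $P_*$, with probability at least $1-\delta$, Algorithm 1 returns a $k$-sparse $\hat P$ with $\mathrm{TV}(\hat P,P_*)\le\epsilon$. For rational $p$, it does so in time polynomial in $N$ and the bit length of $p$.*

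The proof is in Appendix C. The factor $k$ in $\Lambda$ is the cost of isolating one string from the others. The remaining factors come from separating a pair and from Lemma 1. The accuracy enters only through $\epsilon^{-2}$, and there is no dependence on the smallest weight. The constant $C$ is large, and we have not optimized it.

### 4.2 Lower Bound

The factor $k$ in the exponent is necessary.

**Theorem 5 (Lower bound).** *Let $k\le n/2$ and $b=\lfloor(n-2k)/(4k)\rfloor$. Any learner with $\epsilon<1/2$ and $\delta\le1/3$ needs*
$$N\ge\tfrac13\,p^{-2k}\max\{1,bpq/4\}^{k-1/2}.$$
*For fixed $p$, this is $\frac13\exp(\Omega(k\log(n/k)))$.*

Appendix D gives the proof. It uses the moment-matching construction of Ban et al. (2019), whose bound covers $k\le n^{1/2-\Omega(1)}$.

## 5 Examples

We fix $p$, $\epsilon<1/2$, and $\delta\le1/3$, and take $k\le n/2$.

**Small populations.** If $k=\log^{O(1)}n$, the sample size and running time are quasipolynomial. By Theorem 5, this condition on $k$ is also necessary. Even for $k=2$, the bound of Narayanan (2021) is $\exp(\tilde O(n^{1/3}))$.

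**Large populations.** If $k=n^\beta$ with $\beta\in(0,1)$, the optimal sample size and running time are both $\exp(n^{\beta+o(1)})$.

**Deletions with bit flips.** Suppose each surviving symbol is also flipped with a known probability $\nu<1/2$. Dividing each empirical moment by $(1-2\nu)^{\sum_lw_l}$ makes it unbiased again. This multiplies $N$ by at most $(1-2\nu)^{-2H}$. The lower bound persists by data processing, so both conclusions above hold for any fixed $\nu$.

## 6 Related Work

Population recovery takes polynomial time under erasures (Moitra and Saks, 2013) and under bit flips with bounded support (De, Saks and Tang, 2016). Both channels preserve positions. For deletions, Ban et al. (2019) obtained $2^{n^{1/2+o(1)}}$ samples when $k=o(\log n/\log\log n)$. The closest work is Narayanan (2021), who estimates higher moments of a generating function of the string. Like that work, we use products of statistics to handle the mixture.

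For one string, complex-analytic methods give $\exp(O(n^{1/3}))$ traces (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017) and $\exp(\tilde O(n^{1/5}))$ traces (Chase, 2021). Identity (3) below is the multi-symbol identity from that line of work. OpenAI (2026) gives a quasipolynomial-time algorithm, and we claim nothing new for $k=1$.

The idea of moving a disagreement through growing scales, using products of Fourier coefficients whose frequencies cancel, is not ours. We recall it from the quasipolynomial bound of Burudgunte, Valiant and Wang (2026), which we cite from memory. We prove the version that we need in full. Our additions are the frequency constraint (1), the schedule of scales that respects it, and the resulting guarantees for populations.

Growing prefixes is due to Dvir et al. (2012). Reweighting a pseudo-expectation by a square is a standard sum-of-squares tool (Barak, Kothari and Steurer, 2017).

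## 7 Conclusions and Future Work

We determine the logarithm of the sample and time complexity of population recovery from the deletion channel, up to a factor of $2^{O(\sqrt{\log k})}\log^{O(1)}n$. We do not know whether the first part of this factor is needed. Proving a bound of $n^{O(k)}$ would include polynomial trace reconstruction, which our method does not reach.

## A Proof of Lemma 1

Write $\eta_L=\|L(\mu)\|_\infty$. For $r\le H$ and $w\in\{0,1\}^r$, define
$$\Phi_w(Z)=\sum_{0=j_0<j_1<\dots<j_r\le n}\ \prod_{l=1}^rX_{j_l}^{w_l}Z_l^{j_l-j_{l-1}-1}.$$
With $t_0=0$, we have
$$p^r\Phi_w(q+pv_1,\dots,q+pv_r)=\sum_t\mu_{t,w}\prod_lv_l^{t_l-t_{l-1}-1}.\tag{3}$$
Indeed, the positions $j_1,\dots,j_r$ all survive with probability $p^r$, and each position in gap $l$ independently contributes the factor $q+pv_l$.

**Step 1: Continuation.** Let $\zeta(z)=(1+z)/(1-z)$ and $\tau=1/(1+2K)$. We claim that
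$$|L\Phi_w(Z)|\le2(n/p)^H\eta_L^\theta\quad\text{if }\operatorname{Re}\zeta(Z_l)\ge\tau\text{ for all }l.\tag{4}$$
The map $\zeta$ sends the unit disc to $\operatorname{Re}\zeta\ge0$, and the disc $\{q+pv:|v|\le1\}$ to $\operatorname{Re}\zeta\ge q/p$. Replace every $Z_l$ by $\zeta^{-1}(\zeta(Z_l)-\tau+s)$. Then $L\Phi_w$ becomes an analytic function of $s$, bounded by $2n^r$ on the strip $0\le\operatorname{Re}s\le1/p$. By (3), it is at most $(n/p)^r\eta_L$ on the right edge. The three-lines theorem at $s=\tau$ gives (4), because $\theta=p\tau$.

**Step 2: Products of labels.** Let $Z=e^{-a+ib}$ be a product of between $1$ and $M$ admissible labels $e^{-a_e+ib_e}$. Split $a=a'+a''$ and $b=b'+b''$, where the first parts collect the labels that satisfy the first condition in (1). Then $|b'|\le Ka'$. Cauchy–Schwarz over the other labels gives $(b'')^2\le M\sum b_e^2\le Ka''$. Therefore
$$1-\cos b\le4\sin^2(b'/2)+4\sin^2(b''/2)\le2|b'|+(b'')^2\le2Ka.$$
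Since $\cosh a-1\le\sinh a$ and $a\le\sinh a$,
$$\operatorname{Re}\zeta(Z)=\frac{\sinh a}{\cosh a-\cos b}\ge\tau.$$

**Step 3: Expanding a tree.** Let $F$ have admissible labels, at most $M$ leaves, and at most $H$ filters. Expanding $F(0)$ assigns to each filter $e$ the position $\pi(e)$ where its argument is evaluated. Let $\pi^-(e)\le\pi(e)$ be the position assigned to the nearest filter above $e$, or $0$ if there is none. Only assignments with all positions in $\{0,\dots,n\}$ and no leaf evaluated at $0$ contribute.

Group the assignments by the weak ordering of $0$ and the numbers $\pi(e)$. There are at most $(2n)^H$ groups. In one group, the distinct nonzero positions $j_1<\dots<j_r$ range over all increasing tuples. The group sums to $\Phi_w(Z)$ times a scalar of modulus at most $1$. Here $w_l$ is the parity of the number of leaves at $j_l$, and
$$Z_l=\prod\{z_e:\ \pi^-(e)\le j_{l-1},\ \pi(e)\ge j_l\}.$$
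This product is nonempty, because the path from the root to a filter at $j_l$ must cross the gap. No filter in the product is an ancestor of another, so it has at most $M$ factors. Steps 1 and 2 give
$$|L(F(0))|\le2(2n)^H(n/p)^H\eta_L^\theta.$$

Finally, $Q$ expands into at most $4^k$ terms. Each is a constant, or such an $F(0)$ times a scalar of modulus at most $1$. The lemma follows from $L(1)=0$ and $2\cdot4^k2^H\le n^H$. ∎

## B Proof of Proposition 2

Let $d$ be the first position where $x$ and $u$ differ. For a tree $F$, its *difference signal* is $c_F(j)=F(j)^u-F(j)(x)$. For any signal $g$, define
$$|g|_\beta=\sup_j\|g(j)\|_{\rm c}\,e^{-\beta(j-d)},\qquad\hat g(s)=\sum_jg(j)e^{-s(j-d)}.$$
Always $|c_F|_0\le2$. For $0<\sigma\le1$, we use the bounds
$$\|g(j)\|_{\rm c}\,e^{-\sigma(j-d)}\le\max\{|g|_0,|g|_{2\sigma}\}\,e^{-\sigma|j-d|},\quad\sum_te^{-\sigma|t|}\le\frac3\sigma,\quad\sum_t|t|e^{-\sigma|t|}\le\frac2{\sigma^2}.\tag{5}$$

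Call $F$ a *$(\sigma,m)$-witness* if

- **(W1)** $|c_F|_{2\sigma}\le e^m$, and
- **(W2)** $\|\hat c_F(\sigma+i\omega)\|\ge e^{-m}$ for some $|\omega|\le400\sigma$.

Set $C_1=\lceil129e^{630}\rceil$, $C_2=6C_1+3$, and $C_3=C_2+11$.

### B.1 Changing the Scale

**Lemma 6.** *Let $1/n\le\sigma'\le\sigma\le1$ and $\sigma'\le1/10$. Let $m\ge\ln n+C_3$ be an integer, and let $h=C_3m$. Suppose $F$ is a $(\sigma,m)$-witness with at most $4^{J-1}$ leaves. Then there is a $(\sigma',2h)$-witness that is a product of at most four factors $T_z^hF$ or $T_z^h\bar F$. Each new label has the form $z=e^{-i\xi}/(1+5\sigma')$ with $|\xi|\le\sigma$.*

*Proof.* The assumption on $m$ gives $e^m\ge\max\{n,h,400\}$. Write $c=c_F$ and $\lambda=5\sigma'$, and let $R_\xi$ be the filter with label $e^{-i\xi}/(1+\lambda)$. Then
$$(R_\xi^hg)(j)=\sum_{t\ge0}W(t)e^{-i\xi t}g(j+t),$$
where $W$ is the law of a sum of $h$ geometric variables and has mean $h/\lambda$. By (W1), $|c|_\beta\le e^m$ for all $0\le\beta\le2\sigma$.

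**Step 1: Choosing a window.** For $j_0\in\mathbb Z$, let
$$\Gamma_{j_0}(s)=\sum_{j\ge j_0}W(j-j_0)\,c(j)\,e^{-s(j-d)}.$$
Let $s_0$ be the point in (W2). Then $\sum_{j_0}\Gamma_{j_0}(s_0)=\hat c(s_0)$, and by (5),
$$\sum_{j_0}|j_0-d|\,\|\Gamma_{j_0}(s_0)\|\le e^m\Big(\frac2{\sigma^2}+\frac{3h}{\sigma\lambda}\Big)\le e^{4m}.$$
So the terms with $|j_0-d|>2e^{5m}$ have total norm at most $e^{-m}/2$. At most $5e^{5m}$ terms remain, and one of them has $\|\Gamma_{j_0}(s_0)\|\ge e^{-7m}$. Fix this $j_0$ and write $\Gamma=\Gamma_{j_0}$. Since $\|\Gamma(s_0)\|\le2e^{-\sigma(j_0-d)}$, we also have
$$\sigma(j_0-d)\le8m.\tag{6}$$

**Step 2: Most frequencies see the difference.** Let $\gamma=e^{-C_1m}$. Call $\xi\in[-\sigma,\sigma]$ *good* if $\|\Gamma(i\xi)\|\ge\gamma$, and *bad* otherwise. We claim that the bad set has measure less than $\sigma/4$.

The scalar function
$$f(s)=\tilde{\mathbb E}\big[\Gamma(s)\overline{\Gamma(s_0)}\big]/\|\Gamma(s_0)\|$$
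is analytic on the closed strip $0\le\operatorname{Re}s\le2\sigma$. There it satisfies $|f|\le\|\Gamma\|\le e^m$, and $f(s_0)\ge e^{-7m}$. Harmonic measure from $s_0=\sigma+i\omega$ has, at the boundary point $i\xi$ with $|\xi|\le\sigma$, the density
$$\frac1{4\sigma\cosh(\pi(\xi-\omega)/(2\sigma))}\ge\frac{e^{-630}}{4\sigma}.$$
If the claim failed, subharmonicity of $\ln|f|$ would give $-7m\le m-C_1me^{-630}/16<-7m$.

**Step 3: Cancelling the frequencies.** Give the factor $R_\xi^hF$ frequency $\xi$, and its conjugate $R_{-\xi}^h\bar F$ frequency $-\xi$, where $|\xi|\le\sigma$. A product of at most four such factors is *balanced* if its total frequency has modulus at most $\sigma'$. We claim that some nonempty balanced product $F'$ satisfies
$$|\tilde{\mathbb E}c_{F'}(j_0)|\ge\nu:=\frac{\gamma^6}{400n^2}\ge e^{-C_2m}.\tag{7}$$

Suppose not. Let $U(\xi)=(R_\xi^hF)(j_0)^u$, a polynomial, and $V(\xi)=(R_\xi^hF)(j_0)(x)$, a scalar with $|V(\xi)|\le1$. Then $\|U(\xi)-V(\xi)\|=\|\Gamma(i\xi)\|$.

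A factor times its conjugate is balanced, so $\|U(\xi)\|^2\le|V(\xi)|^2+\nu$. For good $\xi$, this gives $\gamma\le2|V(\xi)|+\sqrt\nu$, and hence $|V(\xi)|\ge\gamma/3$. Define $\phi(\xi)=U(\xi)/V(\xi)$ for good $\xi$. Every balanced product $\Pi$ of these polynomials and their conjugates satisfies
$$|\tilde{\mathbb E}\Pi-1|\le81\nu/\gamma^4.\tag{8}$$

Fix a good $\xi_*$. For each $0<l<n$, choose $\xi_l$ so that $\xi_l$ and $\xi_l+l\xi_*/n$ are both good. This is possible, because both lie in $[-\sigma,\sigma]$ for an interval of choices of length at least $\sigma$, and Step 2 excludes measure less than $\sigma/2$. Set
$$\psi_0=1,\qquad\psi_l=\phi(\xi_l+l\xi_*/n)\,\overline{\phi(\xi_l)},\qquad\psi_n=\phi(\xi_*).$$
Then $\psi_l$ has frequency $l\xi_*/n$. Since $|\xi_*|/n\le\sigma'$, all four terms in the expansion of $|\psi_l-\psi_{l-1}|^2$ are balanced. By (8),
$$\|\psi_l-\psi_{l-1}\|^2\le324\nu/\gamma^4=(0.9\gamma/n)^2.$$
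The triangle inequality gives $\|\phi(\xi_*)-1\|\le0.9\gamma$. But $\xi_*$ is good and $|V(\xi_*)|\le1$, so this norm is at least $\gamma$. This proves (7).

**Step 4: The product is a witness.** Let $c'=c_{F'}$, and let $\Xi$ be the total frequency of $F'$. Define $(Sg)(j)=g(j+1)$ and $\nabla_\xi=e^{-i\xi}S-I$. Direct calculation gives
$$\nabla_\xi R_\xi=\lambda(R_\xi-I),\qquad\nabla_{\xi+\xi'}(gg')=(\nabla_\xi g)(e^{-i\xi'}Sg')+g\,\nabla_{\xi'}g'.\tag{9}$$
The operator norm of $R_\xi$ is at most $1$ for $|\cdot|_0$. For $|\cdot|_{2\sigma'}$, it is at most $\lambda/(1+\lambda-e^{2\sigma'})\le2$. Hence, for $0\le r\le h$,
$$|\nabla_\xi^rR_\xi^hg|_0\le(2\lambda)^r|g|_0,\qquad|\nabla_\xi^rR_\xi^hg|_{2\sigma'}\le2^h(2\lambda)^r|g|_{2\sigma'}.$$

By telescoping, $c'$ is a sum of at most four products. Each has one factor $R_\xi^hc$ or $R_\xi^h\bar c$, and at most three factors $R_\xi^hg$ with $|g|_0\le1$. Iterate the product rule in (9), placing the shifts on the latter factors, where they preserve $|\cdot|_0$. This gives
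$$|\nabla_\Xi^rc'|_\beta\le4\cdot2^he^m(8\lambda)^r\qquad\text{for }\beta\in\{0,2\sigma'\},\ 0\le r\le h.\tag{10}$$
The case $r=0$ proves (W1) with parameters $(\sigma',2h)$.

Now let $s=\sigma'+i\omega$ with $399\sigma'\le|\omega-\Xi|\le\pi$. The transform of $\nabla_\Xi^hc'$ is $(e^{s-i\Xi}-1)^h\hat c'(s)$, and $|e^{s-i\Xi}-1|\ge\frac2\pi|\omega-\Xi|\ge254\sigma'$. By (5) and (10),
$$\|\hat c'(s)\|\le12e^{2m}(80/254)^h\le12e^{2m-h}<e^{-(C_2+8)m}.\tag{11}$$
On the other hand, Fourier inversion gives
$$c'(j_0)e^{-\sigma'(j_0-d)}=\frac1{2\pi}\int_{\Xi-\pi}^{\Xi+\pi}\hat c'(\sigma'+i\omega)\,e^{i\omega(j_0-d)}\,d\omega.$$
By (6) and (7), the left side has norm at least $e^{-(C_2+8)m}$. So does the integrand at some $\omega$. By (11), this $\omega$ has $|\omega-\Xi|<399\sigma'$, and thus $|\omega|\le400\sigma'$. Since $(C_2+8)m\le2h$, (W2) holds. ∎

### B.2 Iterating over Scales

Let $\sigma_0=1$ and $m_0=\lceil\ln n\rceil+C_3$. The signal $c_X$ vanishes before $d$ and equals $\pm2$ at $d$. Thus $|c_X|_2\le2$ and $\|\hat c_X(1)\|\ge2-2/(e-1)$, so $X$ is a $(\sigma_0,m_0)$-witness. Apply Lemma 6 a total of $J$ times, with
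$$\sigma_{r+1}=\max\Big\{\frac1n,\ \frac{\sigma_r}K\min\{1,M\sigma_r\}\Big\},\qquad m_{r+1}=2C_3m_r.$$
The new labels have $a=\ln(1+5\sigma_{r+1})\ge\sigma_{r+1}$ and $|b|\le\sigma_r$, so they are admissible. By induction, the $r$-th witness has at most $4^r$ leaves and $4m_r$ filters.

We check that $\sigma_J=1/n$. Until the scale reaches $1/n$, each step divides it by at least $K$. So $M\sigma_r\le1/2$ after at most
$$\lceil\log_2(2M)/\log_2K\rceil\le\kappa+1+J/5$$
steps. From then on $M\sigma_{r+1}\le(M\sigma_r)^2$, and $\lceil\log_2\log_2n\rceil$ further steps suffice. The total is at most $J$.

We now have a $(1/n,m_*)$-witness $F$. Let $s$ be its point in (W2), and let $j_1=d-4m_*n\le0$. By (5), the terms of $\hat c_F(s)$ with $j<j_1$ have total norm at most $ne^{-3m_*}\le e^{-m_*}/2$. The label $z=e^{-s}$ is admissible because $K\ge400$. The tree $G=T_zF$ then satisfies
$$\|c_G(j_1)\|\ge(1-e^{-1/n})\,e^{-4m_*}\,e^{-m_*}/2\ge e^{-7m_*}.$$

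It remains to move from $j_1$ to $0$. For $j\le0$ and any signal $E$,
$$(T_zE)(j)=(1-|z|)\sum_{t=0}^{-j-1}z^tE(j+t)+z^{-j}(T_zE)(0),$$
and the coefficients have total modulus $1$. Also $X(j)=0$. By induction on the tree, $G(j_1)=\sum_l\lambda_lG_l(0)$, where $\sum_l|\lambda_l|\le1$ and each $G_l$ is obtained from $G$ by deleting filters. Each $G_l(0)$ is a test, and one of them has $\|c_{G_l}(0)\|\ge e^{-7m_*}$. ∎

## C Proof of Theorem 4

**Lemma 7.** *Let $P$ be $k$-sparse and $\|\bar\mu-\mu(P)\|_\infty\le\eta$. Then $|\mathcal U|\le k$ throughout Step 2 of Algorithm 1, and Step 3 finds a string $x$ with $P(x)\ge1/(2k)$.*

*Proof.* Suppose $P(y)\ge\alpha$ and $u$ is a prefix of $y$. Writing $P=\alpha\delta_y+(1-\alpha)P'$ shows that $\mathrm{val}(u;\bar\mu)\le\eta$. So $u$ is kept.

Conversely, suppose $u$ is kept but no string in the support $\{x^1,\dots,x^\ell\}$ of $P$ begins with $u$. Then $\mathrm{val}(u;\bar\mu)\le3\eta$. For the minimizers in (2), the functional
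$$L=\alpha\tilde{\mathbb E}_1+(1-\alpha)\tilde{\mathbb E}_2-\mathbb E_P$$
satisfies the assumptions of Lemma 1, and $\|L(\mu)\|_\infty\le4\eta$.

Let $Q_0=1$. Given $Q_{r-1}$ of degree at most $(r-1)4^J$ with $\tilde{\mathbb E}_1|Q_{r-1}|^2>0$, the functional
$$g\mapsto\tilde{\mathbb E}_1\big[|Q_{r-1}|^2g\big]\big/\tilde{\mathbb E}_1|Q_{r-1}|^2$$
is a pseudo-expectation with prefix $u$ and level $H-(r-1)4^J\ge4^J$. Apply Proposition 2 to it and $x^r$ to get a test $g_r$. Set $Q_r=Q_{r-1}(g_r-g_r(x^r))$. Then
$$\tilde{\mathbb E}_1|Q_r|^2\ge e^{-14m_*}\,\tilde{\mathbb E}_1|Q_{r-1}|^2.$$
For $Q=|Q_\ell|^2$, we have $\tilde{\mathbb E}_1Q\ge1/B$, $\tilde{\mathbb E}_2Q\ge0$, and $\mathbb E_PQ=0$. Lemma 1 gives the contradiction
$$\alpha/B\le L(Q)\le B(4\eta)^\theta<\alpha/B.$$

Hence every kept prefix begins a string in the support. The final $\mathcal U$ lies in the support and misses mass at most $k\alpha$. The minimum in Step 3 is therefore at most $\eta+2k\alpha$, and
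$$\|\mu(\tilde P)-\mu(P)\|_\infty\le2\eta+2k\alpha\le4k\alpha\le\Delta/k.$$
By Theorem 3, $\mathrm{TV}(\tilde P,P)\le1/(2k)$. Since $\tilde P(x)\ge1/k$, the lemma follows. ∎

**Sample size.** By Hoeffding's inequality, $2(\eta\epsilon)^{-2}\ln(2(2n+1)^H/\delta)$ tasks ensure $\|\hat\mu-\mu(P_*)\|_\infty\le\eta\epsilon$ with probability at least $1-\delta$. Since
$$\ln(1/\eta)=O\big(\theta^{-2}H\ln(n/p)\big)=O\big(p^{-2}K^2km_*\ln(n/p)\big),$$
the stated $N$ suffices for a large enough $C$. We work on this event.

**Accuracy.** We show by induction that $A\le P_*$ pointwise and that $A$ has mass $1-v$. If this holds at the start of an iteration, then $P=(P_*-A)/v$ is a $k$-sparse prior, and $\|\bar\mu-\mu(P)\|_\infty\le\eta\epsilon/v\le\eta$. By Lemma 7, Step 4 preserves the claim. At the end, both $\hat P$ and $P_*$ dominate $A$, so $\mathrm{TV}(\hat P,P_*)\le v\le\epsilon$. The support of $\hat P$ lies in that of $P_*$.

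**Running time.** There are at most $\lceil2k\ln(1/\epsilon)\rceil$ iterations. Each solves one linear program and at most $2kn$ programs (2).

Represent a pseudo-expectation by its values on the nonconstant monomials in the free variables. These values lie in $[-1,1]$. The only constraint is that the moment matrix, which has order at most $(n+1)^H$ and unit diagonal, is positive semidefinite. By diagonal dominance, the feasible set contains the $\ell_\infty$ ball of radius $(n+1)^{-H}$ around $0$. The objective is a maximum of explicit affine functions. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore computes (2) to accuracy $\eta$ in time polynomial in $n^H$, $\ln(1/\eta)$, and the bit length of the data. Since $n^H\le N$, the theorem follows. ∎

## D Proof of Theorem 5

Let $r=2k-1$, $a=\lfloor(n-2k)/2\rfloor$, and $a'=n-2k-a$. Then $rb\le a\le a'$. For $0\le l\le r$, let $y^l$ have $+1$ at position $a+1+l$ and $-1$ elsewhere. Give $y^l$ the weight $2^{1-r}\binom rl$, under $P$ for even $l$ and under $P'$ for odd $l$. These priors are $k$-sparse and have disjoint supports.

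When the $+1$ is deleted, the trace has the same law for all $l$. Otherwise the trace is determined by the numbers of symbols before and after it. For $y^l$, their generating function is $(q+ps)^{a+l}(q+pt)^{a'+r-l}$. So the difference of the two trace laws has generating function
$$2^{1-r}p^{r+1}(t-s)^r(q+ps)^a(q+pt)^{a'}.\tag{12}$$

A binomial law is unimodal, and for $b\ge1$ its largest atom is at most $(bpq)^{-1/2}$. Hence $\|(1-s)(q+ps)^b\|_{\rm c}\le2(bpq)^{-1/2}$. Writing $t-s=(1-s)-(1-t)$, and also using the trivial bound of $2$, we get
$$\|(t-s)(q+ps)^b(q+pt)^b\|_{\rm c}\le2\max\{1,bpq/4\}^{-1/2}.$$
Apart from its scalar, (12) is a product of $r$ such factors and a probability generating function. The two trace laws are therefore within total variation
$$\rho=p^{2k}\max\{1,bpq/4\}^{-(k-1/2)}.$$
A learner with $\epsilon<1/2$ and $\delta\le1/3$ distinguishes $P$ from $P'$ with error at most $1/3$ under each. This requires $N\rho\ge1/3$.

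For the last claim of the theorem, use the factor $p^{-2k}$ when $n/k$ is below a constant depending on $p$, and the other factor otherwise. ∎
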